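# The Minimax High-Probability Regret of Semi-Parametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-parametric contextual bandit, the expected reward of each of $L$ arms is a shared linear function of evolving $d$-dimensional features plus a bias of that arm. Known regret bounds that grow as $\sqrt{(d+L)T}$ multiply the dimension by a power of $\ln(1/\delta)$, where $\delta$ is the failure probability. In this paper, we show that this product is unnecessary. We present a polynomial-time algorithm, called Semi-Parametric Audited Filter (SPAF), whose $T$-step regret is
$$O\Big(\sqrt{dT\min\{d,\ln L\}\ln(e+T/d)}+\sqrt{LT\ln(1/\delta)}\Big)$$
with probability at least $1-\delta$. The parametric term is free of $\delta$, and the non-parametric term has no factor $\ln L$ or $\ln T$. Moreover, for $d\ge2$ and $T\ge d^3$, this bound capped at $T$ is optimal up to an absolute constant, for every $L\ge2$ and every $\delta\le1/8$.

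## 1 Introduction

In a multi-armed bandit problem (MAB), an agent repeatedly selects an arm and observes only the reward of that arm. In recommendation, the arms are items and their features change from one user to the next. A policy is often deployed only once, so its regret should be small with high probability as well as on average.

Classic MAB algorithms learn each arm separately. Contextual algorithms share one parameter among all arms, but they cannot represent what the features leave out. Semi-parametric bandits add a bias for each arm [Ou *et al.*, 2019]. Peng *et al.* [2019] formulated this model with evolving features and proposed SPUCB. Their Theorem 5.1 bounds its Top-1 regret, with probability at least $1-\delta$, by
$$O\Big(\sqrt{dT\ln^3(LT\ln(T)/\delta)}+\sqrt{LT\ln(1/\delta)}\Big).\tag{1}$$

In this paper, we replace (1) by the optimal bound
$$O\Big(\sqrt{dT\min\{d,\ln L\}\ln(e+T/d)}+\sqrt{LT\ln(1/\delta)}\Big).\tag{2}$$
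Theorem 5.1 proves (2), and Theorem 6.1 gives the matching lower bound. The gain can be polynomial. For $L=\ln(1/\delta)=\sqrt d$, and up to logarithms in $d$ and $T$, bound (1) is $d^{5/4}\sqrt T$ and the best earlier high-probability bounds known to us are $d^{3/4}\sqrt T$. Bound (2) is $d^{1/2}\sqrt T$.

Two obstacles have to be overcome. Firstly, making each linear prediction correct with probability $1-\delta$ costs $\sqrt{dT\ln(1/\delta)}$. We control only the sum of the prediction errors, using a filter that makes this sum concentrate. Secondly, eliminating arms against an empirical leader requires a union bound over the $L$ biases. Optimism avoids the union bound, but it breaks the independence on which the rate $\sqrt{dT}$ rests. We correct overestimated biases with separate observations, called audits, which preserve this independence.

## 2 Related Work

Firstly, for classic MABs, MOSS attains expected regret $O(\sqrt{LT})$ [Audibert and Bubeck, 2009]. Our analysis of audits borrows its separate treatment of underestimated and overestimated arms. High-probability lower bounds are studied by Gerchinovitz and Lattimore [2016], Lattimore and Szepesvári [2020, Chapter 17] and Bongole *et al.* [2026].

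Secondly, for linear contextual bandits, Auer [2002] and Chu *et al.* [2011] obtain independent samples by dividing the data into layers, as we do. A finer accounting gives $O(\sqrt{dT\ln(LT/\delta)}\ln T)$; see [Li *et al.*, 2017]. In expectation, Li *et al.* [2019] determine the rate $\sqrt{dT\ln L\ln T}$ up to iterated logarithms for $L\le2^{d/2}$. We use their multi-scale idea in the lower bound. Confidence levels that vary with the accuracy come from the same work and, in the geometric form used here, from Wang [2026]. These techniques account for the form of the first term of (2) when $\delta$ is constant. Our contribution is that neither $\delta$ nor the biases enter that term.

Thirdly, the semi-parametric model is linear in dimension $d+L$. Under this embedding, the logarithms in the linear bounds multiply $d+L$. SquareCB [Foster and Rakhlin, 2020] separates $\delta$ from $d$, but its bound $\tilde O(\sqrt{L(d+L)T})+O(\sqrt{LT\ln(1/\delta)})$ has an extra factor $\sqrt L$. Our random exploration imitates its inverse-gap probabilities, which go back to Abe and Long [1999]. Chatterji *et al.* [2020] and Das and Sinha [2024] treat arm-specific parameters under diversity assumptions on stochastic features.

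The idea of removing the bias by centering within an arm is taken from Peng *et al.* [2019]. Their confidence radius for the bias is proved for one arm and one step, and a union bound would put $\ln(LT/\delta)$ in the second term of (1). We do not rely on their analysis. Our filter is the $H^\infty$ recursion of robust estimation [Hassibi *et al.*, 1999], combined with an exploration rule that keeps its matrix positive definite.

Finally, Top-K recommendation is commonly described by the cascading model [Kveton *et al.*, 2015]. Vial *et al.* [2022] and Choi *et al.* [2025] study the dependence on $K$, with contextual bounds that are linear in the dimension. Our Top-K extension runs one learner per position, following Radlinski *et al.* [2008].

## 3 Semi-Parametric Contextual Bandit

There are $L\ge2$ arms and $T$ steps. At step $t$, the agent sees a non-empty set $\mathcal E_t\subseteq[L]$ of available arms and their features $x_{t,a}\in\mathbb R^d$, with $\|x_{t,a}\|\le1$. The setting of Peng *et al.* [2019] has $\mathcal E_t=[L]$. The agent plays $a_t\in\mathcal E_t$ and observes $y_t=w_{t,a_t}+\eta_{t,a_t}$, where
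$$w_{t,a}=\theta^\top x_{t,a}+b_a\in[0,1],\qquad\|\theta\|\le1,$$
and $\theta,b_1,\dots,b_L$ are unknown. The regret is
$$\mathrm R(T)=\sum_{t=1}^T\Delta_{t,a_t},\qquad\Delta_{t,a}=\max_{a'\in\mathcal E_t}w_{t,a'}-w_{t,a}.$$

The sets and features are arbitrary, but fixed before the interaction. The variables $\eta_{t,a}$ are independent and 1-sub-Gaussian, that is, $\mathbb Ee^{\lambda\eta_{t,a}}\le e^{\lambda^2/2}$ for all $\lambda$. Fixed features and independent rewards are also what the construction of Auer [2002], invoked for (1), requires. If features may react to past rewards, the regret is $\Omega(L^{1/4}\sqrt{dT})$ for $L\le d$ and $T\ge d^2$, even without biases [Jin, 2026].

The agent knows $T$ and $\delta\in(0,1/8]$. We write
$$\ell=\ln(1/\delta),\quad m=\min\{d,2\ln(2L)\},\quad\Lambda=\ln(e+T/d),\quad B=dm\Lambda+L\ell,$$
so that (2) is $O(\sqrt{BT})$. Since $\mathrm R(T)\le T$, we assume $T>B$ when proving it. All constants in $O(\cdot)$ are absolute, $\|x\|_W^2=x^\top Wx$, and $\mathbb E_t$ is the expectation given the history before step $t$.

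Call a random variable $\Xi\ge0$ *light* if $\mathbb P(\Xi>x)\le e^{-x}$ for all $x\ge0$. For adapted $D_t\in[0,1]$, we have $\mathbb E_te^{D_t}\le e^{2\mathbb E_tD_t}$ and $\mathbb E_te^{-D_t}\le e^{-\mathbb E_tD_t/2}$. By Markov's inequality,
$$\Big(\sum_t(D_t-2\mathbb E_tD_t)\Big)_+\ \text{ and }\ \Big(\sum_t(\tfrac12\mathbb E_tD_t-D_t)\Big)_+\ \text{ are light.}\tag{3}$$

## 4 Audited Filter Framework

Let $S=\lfloor\frac12\log_2(T/B)\rfloor$ and $\varepsilon=2^{-S}$, so that $B\le T\varepsilon^2<4B$. SPAF has layers $s=0,\dots,S$. Layer $s$ has accuracy $\varepsilon_s=2^{-s}$, height $h_s=S-s+1$, and parameters
$$M_s=\frac{3200h_sm}{\varepsilon_s^2},\qquad N_s=\Big\lceil\frac{800h_sB}{L\varepsilon_s^2}\Big\rceil,\qquad q_s=\frac{\varepsilon}{32L\varepsilon_s},\qquad p_s=\delta^{2h_s}.$$
Note that $\varepsilon_s=2^{h_s-1}\varepsilon$.

Each observation is given to at most one layer, either as a *sample* or as an *audit*. Each layer keeps its own copy of the following statistics. We omit their layer index, and a subscript $t$ denotes the value at the start of step $t$.

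**Anchors.** The samples of arm $a$ are cut into consecutive blocks of size $N_s$. The latest complete block is the *anchor* of $a$, with mean feature $\bar x_a$ and mean reward $\bar y_a$. Let $u_{t,a}=x_{t,a}-\bar x_a$.

**Pools.** The *pool* of $a$ consists of its anchor and all audits of $a$ since that anchor was completed. Its mean feature and mean reward are $\tilde x_a$ and $\tilde y_a$.

**Estimators.** There are a filter $(\hat\theta,W)$ and a ridge estimator $(\check\theta,V)$, both starting at $(0,I)$. When a sample of an arm $a$ that already has an anchor arrives, we put $u=u_{t,a}$ and update, in this order,
$$W\leftarrow W+uu^\top,\qquad\hat\theta\leftarrow\hat\theta+W^{-1}u\,(y_t-\bar y_a-u^\top\hat\theta).\tag{4}$$
The pair $(\check\theta,V)$ is updated in the same way. Every sample is then appended to the current block of its arm.

An arm is *ready* if it has an anchor and $\|u_{t,a}\|_{W^{-1}}^2\le1/M_s$. The index of a ready arm is
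$$U_{t,s}(a)=\tilde y_a-\check\theta^\top(\tilde x_a-\bar x_a)+\hat\theta^\top u_{t,a}.$$

The filter differs from the ridge estimator in one respect. When all candidate arms $C_{t,s}$ of the layer are ready, we keep $\hat\theta$ unchanged and *downdate* $W$ by subtracting
$$Q_t=q_s\sum_{a\in C_{t,s}}u_{t,a}u_{t,a}^\top+\mathbf 1\{d\le\ell\text{ and layer }s\text{ is audited at step }t\}\frac{W_t}{M_s}.\tag{5}$$
A ready arm satisfies $u_{t,a}u_{t,a}^\top\preceq W_t/M_s$, so $Q_t\preceq W_t/2$. Hence $0\prec W_t\preceq V_t$, and $V_t-W_t$ is the sum of all earlier downdates.

At each step, the agent rolls an independent die. It shows (probe, $s,a$) with probability $8q_s$ for each $s\le S$ and $a\in[L]$, and (audit, $s$) with probability $p_s$ for each $s\le S$. These probabilities sum to less than one, and otherwise the die is blank. Ties are broken by the smallest arm index.

**Algorithm 1** SPAF. For $t=1,\dots,T$:

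1. *Screen the arms.* Set $C_{t,0}=\mathcal E_t$. For $s=0,\dots,S$:
   - If some arm of $C_{t,s}$ is not ready in layer $s$, let $a_t^\circ$ be the first such arm, set $\sigma_t=s$, and stop screening.
   - Otherwise layer $s$ *passes*. Let the leader $l_{t,s}$ maximize $U_{t,s}$ on $C_{t,s}$, and set
   $$C_{t,s+1}=\{a\in C_{t,s}:U_{t,s}(a)\ge U_{t,s}(l_{t,s})-8\varepsilon_s\}.$$

   If all layers pass, set $\sigma_t=S+1$ and $a_t^\circ=l_{t,S}$.
2. *Choose the arms to audit.* For $0\le s<\sigma_t$, let $j_{t,s}=a_t^\circ$ if $s=\sigma_t-1$, and $j_{t,s}=l_{t,s}$ otherwise.
3. *Roll the die and play.*
   - On (probe, $s,a$) with $s<\sigma_t$ and $a\in C_{t,s}$, play $a$ as a sample of layer $s$. This step is a *probe*.
   - On (audit, $s$) with $s<\sigma_t$, play $j_{t,s}$ as an audit of layer $s$.
   - In all other cases play $a_t^\circ$. If $\sigma_t\le S$, this is a sample of layer $\sigma_t$, called a *request*. If $\sigma_t=S+1$, discard the reward.
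4. *Update statistics.* Downdate every layer $s<\sigma_t$ by (5). Then record the sample or audit.

For the analysis, give each layer an independent copy of the array $(\eta_{t,a})$, and draw the noise of an observation from the layer that receives it. This does not change the law of the interaction. Let $\mathcal G_s$ be the $\sigma$-field generated by all dice and by the arrays of layers $0,\dots,s-1$.

The *design* of layer $s$ consists of the steps at which it passes, its candidate sets, the steps and arms of its samples, the steps of its audits, and its matrices $W_t,V_t$. It does not include the audited arms.

**Lemma 4.1.** *The design of layer $s$ is $\mathcal G_s$-measurable. Given $\mathcal G_s$, the noises of its samples are independent and 1-sub-Gaussian.*

*Proof.* We show by induction on $t$ that $\mathcal G_s$ determines both the design of layer $s$ and the entire state of the earlier layers.

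The earlier layers determine whether layer $s$ is reached and, if so, $C_{t,s}$. Readiness in layer $s$ depends only on its design. This determines $\min\{\sigma_t,s+1\}$, and also $a_t^\circ$ when $\sigma_t\le s$. It therefore determines $j_{t,r}$ for every passing layer $r<s$.

Together with the die, these quantities determine all samples and downdates in layers up to $s$, all audits in earlier layers, and whether layer $s$ is audited. An audit affects the design of layer $s$ only through (5), which does not involve the audited arm. This completes the induction. The second claim follows because the array of layer $s$ is independent of $\mathcal G_s$. □

Let $\xi_a$ be the mean noise in the pool of $a$. Since $\tilde y_a=\theta^\top\tilde x_a+b_a+\xi_a$,
$$U_{t,s}(a)-w_{t,a}=u_{t,a}^\top(\hat\theta_t-\theta)-(\tilde x_a-\bar x_a)^\top(\check\theta_t-\theta)+\xi_a.$$
For a passing layer, we measure the excess of each term over $\varepsilon_s$:
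$$X_{t,s}=\max_{a\in C_{t,s}}\big(|u_{t,a}^\top(\hat\theta_t-\theta)|-\varepsilon_s\big)_+,\qquad Y_{t,s}=\max_{a\in C_{t,s}}\big(|(\tilde x_a-\bar x_a)^\top(\check\theta_t-\theta)|-\varepsilon_s\big)_+,$$
and $Z_{t,s}(a)=(|\xi_a|-\varepsilon_s)_+$. Let $a^*_{t,s}$ maximize $w_{t,a}$ on $C_{t,s}$, and put
$$\bar Z_{t,s}=Z_{t,s}(a^*_{t,s})+Z_{t,s}(j_{t,s})+\frac1L\sum_{a\in C_{t,s}}Z_{t,s}(a),\qquad F_{t,s}=\frac{2X_{t,s}^2}{\varepsilon_s}+2Y_{t,s}+\bar Z_{t,s}.$$
All these quantities are defined as zero for $s\ge\sigma_t$. Let $\Gamma_t=\sum_sF_{t,s}$.

**Lemma 4.2.** *For $s<\sigma_t$ and $a\in C_{t,s+1}$,*
$$\Delta_{t,a}\le16\varepsilon_s+\Gamma_t+Z_{t,s}(a)\mathbf 1\{a\ne j_{t,s}\}.$$

*Proof.* We omit $t$. Since $X_s\le\varepsilon_s+X_s^2/\varepsilon_s$, every $a\in C_s$ satisfies
$$|U_s(a)-w_a|\le4\varepsilon_s+X_s^2/\varepsilon_s+Y_s+Z_s(a).$$
Applying this to $a$ and to $a_s^*$ gives
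$$w_{a_s^*}-w_a\le U_s(a_s^*)-U_s(a)+8\varepsilon_s+F_s+Z_s(a)\mathbf 1\{a\ne j_s\}.\tag{6}$$
For $a\in C_{s+1}$, we have $U_s(a_s^*)-U_s(a)\le8\varepsilon_s$. It remains to show that $w_{a_r^*}-w_{a_{r+1}^*}\le F_r$ for each $r<s$.

The left side is zero if $a_r^*\in C_{r+1}$. Otherwise $U_r(a_r^*)-U_r(l_r)<-8\varepsilon_r$. Since $r<\sigma_t-1$, we have $j_r=l_r\in C_{r+1}$. So (6), in layer $r$ with the arm $l_r$, gives the claim. □

The next lemma controls the non-parametric part without a union bound over the arms.

**Lemma 4.3.** *For each layer, $\mathbb E\sum_t\bar Z_{t,s}\le3T\varepsilon_s\delta^{h_s}$.*

*Proof.* Condition on $\mathcal G_s$. The complete blocks of layer $s$ are then fixed, and there are at most $T/N_s\le T\varepsilon_s^2$ of them. Fix one, and consider its samples followed by the audits in its pool. Whether step $t$ contributes to this sequence is determined by $\mathcal G_s$ and the noise before $t$.

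Let $\Sigma$ and $n$ be the running noise sum and length of the sequence. For $x>0$, both $\exp(\pm x\Sigma-nx^2/2)$ are supermartingales. By the maximal inequality, the absolute mean noise reaches $x$ at some length $n\ge n_0$ with probability at most $2e^{-n_0x^2/2}$.

Let $z_n$ be the excess of the absolute mean noise over $\varepsilon_s$ at length $n$, with $z_n=0$ if that length is never reached. Integrating over $x\ge\varepsilon_s$ gives, for $n_0\ge N_s$,
$$\mathbb E\Big[\sup_{n\ge n_0}z_n\,\Big|\,\mathcal G_s\Big]\le\frac2{n_0\varepsilon_s}e^{-n_0\varepsilon_s^2/2}\le\frac{\varepsilon_s}4e^{-n_0\varepsilon_s^2/2}.\tag{7}$$
Also $e^{-N_s\varepsilon_s^2/2}\le\delta^{3h_s}$, because $B\ge L\ell$. The set $C_{t,s}$, the arm $a^*_{t,s}$ and the blocks serving as anchors are $\mathcal G_s$-measurable. Thus the first and third terms of $\bar Z_{t,s}$ each have mean at most $\varepsilon_s\delta^{3h_s}$.

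The arm $j_{t,s}$ depends on the noise of layer $s$, but it is chosen before the die is rolled. Therefore
$$p_s\,\mathbb E\sum_tZ_{t,s}(j_{t,s})=\mathbb E\sum_{t:\text{ layer }s\text{ audited}}Z_{t,s}(j_{t,s}).$$
Each audit enlarges its pool, so a pool contributes at most $\sum_{n\ge N_s}z_n$ to the last sum. By (7) and $1-e^{-\varepsilon_s^2/2}\ge\varepsilon_s^2/4$, this contribution has conditional mean at most $\delta^{3h_s}/\varepsilon_s$. Summing over the pools and dividing by $p_s$ gives $T\varepsilon_s\delta^{h_s}$. □

## 5 Linear Parametric Analysis

Fix a layer $s$ and condition on $\mathcal G_s$. Let $\eta$ be the vector of the noises of its samples. Inequality (8) below is the purpose of the downdate: it bounds the joint effect of the noise on the predictions for all candidates, including those that were never played.

**Lemma 5.1.** *There are $\mathcal G_s$-measurable vectors $\mu_t$ and matrices $P_t$ such that $\hat\theta_t-\theta=\mu_t+P_t\eta$, $\|\mu_t\|_{W_t}\le1$ and $\|W_t^{1/2}P_t\|_{\rm op}\le2$. For every vector $v$,*
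$$q_s\sum_{t:\,s<\sigma_t}\ \sum_{a\in C_{t,s}}(u_{t,a}^\top P_tv)^2\le4\|v\|^2.\tag{8}$$
*The first sentence also holds for $(\check\theta_t,V_t)$, with its own $\mu_t$ and $P_t$.*

*Proof.* In the $i$-th update (4), $y_t-\bar y_a=u^\top\theta+\zeta_i$, where $\zeta_i$ is the noise of the sample minus the mean noise of its anchor. A block is the anchor of at most $N_s$ samples. Its squared mean noise, multiplied by $N_s$, is at most the sum of its squared noises. Hence $\|\zeta\|\le2\|\eta\|$.

Write $z=\hat\theta-\theta$, and mark values after the update by $+$. Then $W_+z_+=Wz+u\zeta_i$. By Cauchy–Schwarz,
$$\|z_+\|_{W_+}^2=z_+^\top Wz+(z_+^\top u)\zeta_i\le\|z_+\|_{W_+}\big(\|z\|_W^2+\zeta_i^2\big)^{1/2}.$$
So an update increases $\|z\|_W^2$ by at most $\zeta_i^2$, while a downdate decreases it by $z^\top Q_tz$. Consequently,
$$\|z_t\|_{W_t}^2+q_s\sum_{\tau<t:\,s<\sigma_\tau}\ \sum_{a\in C_{\tau,s}}(u_{\tau,a}^\top z_\tau)^2\le\|z_1\|^2+4\|\eta\|^2.$$
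For a fixed design, $z_t$ is linear in $(z_1,\eta)$, and this inequality holds for all values of that pair. Apply it to $(-\theta,0)$ and to $(0,v)$. The same argument without downdates covers the ridge estimator. □

We also need three Gaussian estimates. Part (a) is a standard comparison, and part (b) is known from [Aida *et al.*, 1994; Bobkov and Götze, 1999]. We include the short proofs.

**Lemma 5.2.** *Let $\eta$ have independent 1-sub-Gaussian coordinates, and let $g$ be a standard Gaussian vector of the same length.*

*(a) $\mathbb E\Phi(\eta)\le\mathbb E\Phi(7g)$ for every convex $\Phi\ge0$.*

*(b) $\mathbb Ee^{f(g)^2/4}\le e^{\mathbb Ef(g)^2/2}$ for every 1-Lipschitz $f$.*

*(c) Let $\|z_0\|\le1$ and $\|A\|_{\rm op}\le2$. Let all vectors in $\mathcal U\subset\mathbb R^d$ have squared norm at most $\rho^2/(1600k)$, where either $k\ge d$, or $|\mathcal U|\le L$ and $k\ge2\ln(2L)$. Then $H(v)=(\sup_{u\in\mathcal U}|u^\top(z_0+Av)|-\rho)_+$ satisfies*
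$$\mathbb EH(7g)^2\le\rho^2e^{-k},\qquad\mathbb EH(\eta)\le\rho e^{-k/2}.$$

*Proof.* (a) Replacing one coordinate at a time reduces the claim to dimension one. There, a convex function of $y$ is an affine function plus a non-negative mixture of the functions $(\pm y-x)_+$ with $x\ge0$. Both variables are centered, and
$$\mathbb E(\pm\eta-x)_+\le\int_x^\infty e^{-y^2/2}dy\le\sqrt{\pi/2}\,e^{-x^2/2},$$
$$\mathbb E(\pm7g-x)_+=\frac7{\sqrt{2\pi}}\int_0^\infty ye^{-(y+x/7)^2/2}dy\ge\frac7{2\sqrt{2\pi}}e^{-x^2/49}.$$
The second right side is larger than the first.

(b) Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda f(g)^2}$, which is finite for $\lambda<1/2$. The Gaussian logarithmic Sobolev inequality states that $\mathrm{Ent}(\phi^2)\le2\mathbb E\|\nabla\phi\|^2$ [Boucheron *et al.*, 2013, Chapter 5]. With $\phi=e^{\lambda f^2/2}$, it gives $\lambda\psi'-\psi\le2\lambda^2\psi'$. So $(1-2\lambda)\psi(\lambda)/\lambda$ is non-increasing on $(0,1/2)$, with limit $\mathbb Ef(g)^2$ at zero. Take $\lambda=1/4$.

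(c) Put $r=\rho/(40\sqrt k)$. The supremum at $v=7g$ is a $14r$-Lipschitz function of $g$. Its mean is at most $r+14r\sqrt k\le\rho/2$. This follows from $\mathbb E\|Ag\|\le2\sqrt d$ in the first case, and from the usual bound on the maximum of $2L$ Gaussians in the second.

A $c$-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2c^2)}$. Thus
$$\mathbb P(H(7g)>y)\le e^{-(\rho/2+y)^2/(392r^2)}\le e^{-k}e^{-y^2/\rho^2}.$$
Integrating against $2y\,dy$ proves the first bound. The second follows from (a) and Cauchy–Schwarz. □

### 5.1 Regret Analysis in Top-1 Scenario

Let $n_s$ and $n_s'$ be the numbers of requests and audits of layer $s$. We first show that the probes restore what the downdates remove.

**Lemma 5.3.** *There is a light variable $\Xi_s$ such that $n_s\le LN_s+6M_sd\Lambda+4\ell n_s'+\Xi_s$.*

*Proof.* At most $LN_s$ requests concern arms without an anchor. Let $n$ count the other requests. Each of them increases $\ln\det W$ by at least $\ln(1+1/M_s)\ge1/(2M_s)$.

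Let $D_t=M_s\|u_{t,a_t}\|^2_{W_t^{-1}}$ if step $t$ is a probe of layer $s$, and $D_t=0$ otherwise. Then $D_t\in[0,1]$, and at a passing step
$$\mathbb E_tD_t=8q_sM_s\sum_{a\in C_{t,s}}\|u_{t,a}\|^2_{W_t^{-1}}.$$
A probe increases $\ln\det W$ by at least $D_t/(2M_s)$, because the preceding downdate only enlarges $W^{-1}$.

Since $Q_t\preceq W_t/2$, a downdate decreases $\ln\det W$ by at most
$$2\operatorname{tr}(W_t^{-1}Q_t)\le\frac{\mathbb E_tD_t}{4M_s}+\frac{2\ell}{M_s}\mathbf 1\{\text{layer }s\text{ is audited at step }t\}.$$
Finally, $\|u_{t,a}\|\le2$ gives $\ln\det W_{T+1}\le\ln\det V_{T+1}\le d\ln(1+4T/d)\le3d\Lambda$. Summing all changes and multiplying by $2M_s$ yields
$$n\le6M_sd\Lambda+4\ell n_s'+\sum_t\big(\tfrac12\mathbb E_tD_t-D_t\big).$$
Now apply (3). □

The next lemma separates $\delta$ from $d$.

**Lemma 5.4.** *Let $\mathcal X=\sum_{t,s}X_{t,s}^2/\varepsilon_s$ and $\nu=\varepsilon/(25088L)$. Then $\mathbb Ee^{\nu\mathcal X}\le e^{\nu T\varepsilon}$.*

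*Proof.* Condition on $\mathcal G_s$, and regard $G_s=(\sum_tX_{t,s}^2)^{1/2}$ as a function of $\eta$. Each $X_{t,s}$ is non-negative and convex, so $G_s^2$ is convex. By (8), $G_s$ is $2/\sqrt{q_s}$-Lipschitz.

At a passing step, apply Lemma 5.2(c) to the vector $W_t^{1/2}(\hat\theta_t-\theta)$, with
$$\mathcal U=\{W_t^{-1/2}u_{t,a}:a\in C_{t,s}\},\qquad\rho=\varepsilon_s,\qquad k=2h_sm.$$
Its conditions hold by readiness and Lemma 5.1. Summing over $t$ gives $\mathbb E_gG_s(7g)^2\le T\varepsilon_s^24^{-h_s}$.

Now use Lemma 5.2(a), followed by Lemma 5.2(b) with $f(g)=\sqrt{q_s}\,G_s(7g)/14$. Since $q_s/784=\nu/\varepsilon_s$,
$$\mathbb E\big[e^{\nu G_s^2/\varepsilon_s}\mid\mathcal G_s\big]\le\exp(2\nu T\varepsilon_s4^{-h_s}).$$
The variables $G_0,\dots,G_{s-1}$ are $\mathcal G_s$-measurable, so these bounds multiply over the layers. The claim follows from $\sum_s\varepsilon_s4^{-h_s}\le\varepsilon/2$. □

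It remains to bound $Y_{t,s}$. The direction $\tilde x_a-\bar x_a$ depends on the noise of the layer, so we need a bound that is uniform over the possible pools.

**Lemma 5.5.** *For all $t$ and $s$, $\mathbb EY_{t,s}\le\varepsilon_s\delta^{h_s}$.*

*Proof.* If the pool of $a$ contains $n$ audits, made at the steps $\tau\in\mathcal T$, then
$$\tilde x_a-\bar x_a=\frac1{N_s+n}\sum_{\tau\in\mathcal T}u_{\tau,a}.\tag{9}$$
At every passing step $\tau<t$, all candidates satisfy $\|u_{\tau,a}\|^2_{V_t^{-1}}\le1/M_s$, because $W_\tau\preceq V_t$. In each case below, we condition on $\mathcal G_s$ and apply Lemma 5.2(c) to $V_t^{1/2}(\check\theta_t-\theta)$ with $\rho=\varepsilon_s$.

*Case 1: $d\le\ell$.* The second term of (5) gives
$$\sum_{\tau\in\mathcal T}u_{\tau,a}u_{\tau,a}^\top\preceq\sum_{\tau\in\mathcal T}W_\tau/M_s\preceq V_t.$$
By (9) and Cauchy–Schwarz,
$$\|\tilde x_a-\bar x_a\|^2_{V_t^{-1}}\le\frac n{(N_s+n)^2}\le\frac1{4N_s}\le\frac{\varepsilon_s^2}{3200h_s\ell}.$$
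Take $\mathcal U$ to be the ball with this squared radius, and $k=2h_s\ell\ge d$. Then $\mathbb EY_{t,s}\le\varepsilon_se^{-h_s\ell}=\varepsilon_s\delta^{h_s}$.

*Case 2: $d>\ell$ and $m=d$.* By (9), $\|\tilde x_a-\bar x_a\|^2_{V_t^{-1}}\le1/M_s$. The corresponding ball and $k=2h_sd$ give $\mathbb EY_{t,s}\le\varepsilon_se^{-h_sd}\le\varepsilon_s\delta^{h_s}$.

*Case 3: $m=2\ln(2L)$.* By (9),
$$Y_{t,s}\le\frac1{N_s}\sum_{\tau<t:\text{ layer }s\text{ audited}}\Big(\max_{a\in C_{\tau,s}}|u_{\tau,a}^\top(\check\theta_t-\theta)|-\varepsilon_s\Big)_+.$$
The steps and directions on the right are $\mathcal G_s$-measurable. With $k=2h_sm$, each summand has conditional mean at most $\varepsilon_se^{-h_sm}\le\varepsilon_s4^{-h_s}/L$. The expected number of summands is at most $p_sT$, and $T/N_s\le4^{h_s}L$ because $T\varepsilon^2<4B$. Thus $\mathbb EY_{t,s}\le\varepsilon_sp_s\le\varepsilon_s\delta^{h_s}$. □

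**Theorem 5.1.** *For all $d,T\ge1$, $L\ge2$ and $\delta\le1/8$, with probability at least $1-\delta$, the regret of* SPAF *is*
$$O\Big(\sqrt{dT\min\{d,\ln L\}\ln(e+T/d)}+\sqrt{LT\ln(1/\delta)}\Big).$$
*The same bound holds for $\mathbb E\,\mathrm R(T)$.*

*Proof.* By Lemma 4.2, a request or audit of layer $s$ costs at most $32\varepsilon_s+\Gamma_t$. For a request of layer $s\ge1$, this uses $a_t^\circ=j_{t,s-1}$, and for layer $0$ it is trivial. A step whose reward is discarded costs at most $16\varepsilon+\Gamma_t$.

Let $D_t$ be the regret of step $t$ if it is a probe, and zero otherwise. If $\sigma_t=0$, then $D_t=0$. If $\sigma_t\ge1$, let $s(a)$ be the last passing layer in which $a\in\mathcal E_t$ is a candidate. Since $q_s$ doubles with $s$, arm $a$ is probed with probability at most
$$16q_{s(a)}=\frac{\varepsilon}{2L\varepsilon_{s(a)}}\le\frac1{2L}.$$
By Lemma 4.2, its gap is at most $32\varepsilon_{s(a)}+\Gamma_t+Z_{t,s(a)-1}(a)$, where the last term is absent if $s(a)=0$. Summing over the arms gives $\mathbb E_tD_t\le16\varepsilon+\Gamma_t$. By (3), there is a light variable $\Xi$ with
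$$\mathrm R(T)\le48T\varepsilon+3\sum_t\Gamma_t+32\sum_s\varepsilon_s(n_s+n_s')+\Xi.$$

Substitute Lemma 5.3. Its deterministic part contributes
$$\sum_s\varepsilon_s(LN_s+6M_sd\Lambda)=O\Big(\frac B\varepsilon\sum_{h\ge1}h2^{-h}\Big)=O(T\varepsilon).$$
Therefore $\mathrm R(T)=O(T\varepsilon+\mathcal X+\mathcal Y+\mathcal Z)$, where
$$\mathcal Y=\sum_{t,s}(Y_{t,s}+\bar Z_{t,s})+\ell\sum_s\varepsilon_sn_s',\qquad\mathcal Z=\Xi+\sum_s\varepsilon_s\Xi_s.$$
Each of the three random terms is $O(T\varepsilon)$ with probability at least $1-\delta/3$.

Firstly, Lemma 5.4 gives $\mathcal X\le T\varepsilon+\nu^{-1}\ln(3/\delta)$ with this probability, and $L\ell/\varepsilon\le B/\varepsilon\le T\varepsilon$.

Secondly, $\ell\,\mathbb En_s'\le\ell\delta^{2h_s}T\le\delta^{h_s}T$. Together with Lemmas 4.3 and 5.5, this gives
$$\mathbb E\mathcal Y\le5T\sum_s\varepsilon_s\delta^{h_s}\le10\delta T\varepsilon.$$
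By Markov's inequality, $\mathcal Y\le30T\varepsilon$ with the required probability.

Thirdly, a union bound gives $\Xi\le\ln(6/\delta)$ and $\Xi_s\le\ln(12\cdot2^s/\delta)$ for all $s$. On this event, $\mathcal Z=O(\ell)=O(T\varepsilon)$.

Since $T\varepsilon\le2\sqrt{BT}$, the first claim follows. For the second, Jensen's inequality gives $\mathbb E\mathcal X\le T\varepsilon$, and light variables have mean at most one. □

Anchors and pools can be stored as running sums, so one step of SPAF takes $O((S+1)(Ld^2+d^3))$ arithmetic operations.

### 5.2 Regret Analysis in Top-K Scenario

In the cascading model, the agent shows $K$ distinct arms $A_t=(a_1^t,\dots,a_K^t)$. Each arm $a$ is attractive independently with probability $w_{t,a}$. The user examines the list up to the first attractive arm, or to its end, and the agent observes the examined arms. With $f_t(A)=1-\prod_{a\in A}(1-w_{t,a})$, the regret is $\sum_t(\max_Af_t(A)-f_t(A_t))$.

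We run $K$ independent copies of SPAF with failure probability $\delta/(2K)$. Copy $k$ fills position $k$ from the available set $[L]\setminus\{a_1^t,\dots,a_{k-1}^t\}$. If its position is not examined, it makes no update or downdate.

**Theorem 5.2.** *With probability at least $1-\delta$, the Top-K regret is*
$$O\Big(K\sqrt{dT\min\{d,\ln L\}\ln(e+T/d)}+K\sqrt{LT\ln(K/\delta)}\Big).$$

*Proof.* Let $\Delta_t^k$ be the gap of $a_k^t$ within its available set. Let $\Phi_k$ be the largest value of $f_t$ over lists beginning with $a_1^t,\dots,a_k^t$, and take a list attaining $\Phi_{k-1}$. If it contains $a_k^t$, then $\Phi_k=\Phi_{k-1}$, because $f_t$ ignores the order. Otherwise, replace its $k$-th entry by $a_k^t$. In both cases,
$$\Phi_{k-1}-\Phi_k\le\Delta_t^k\prod_{i<k}(1-w_{t,a_i^t}).$$
The product is the probability that position $k$ is examined. So the regret $\Phi_0-\Phi_K$ of step $t$ is at most the mean of $D_t=\sum_{k\text{ examined}}\Delta_t^k$, given the past and $A_t$. Applying (3) to $D_t/K$, the total regret is at most $2\sum_tD_t+2K\ln(2/\delta)$ with probability at least $1-\delta/2$.

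Give each position its own independent array of attraction variables, which does not change the law. Conditional on the dice and arrays of earlier positions, copy $k$ faces a fixed sequence of at most $T$ examined steps and available sets. Theorem 5.1 thus bounds its share of $\sum_tD_t$, and we take a union bound over the copies. The term $K\ln(2/\delta)$ is absorbed if $\ell\le T$, and otherwise the claim is trivial. □

For fixed $K$, this extends the improvement (2) to Theorem 5.2 of Peng *et al.* [2019]. It also removes the factor $1/p^*$ in their proof, where $p^*$ is the smallest probability that a whole list is examined. However, our bound is linear in $K$ where theirs has $\sqrt K$, and we do not claim optimality in $K$.

## 6 Lower Bounds

A lower bound on expected regret need not hold with a prescribed probability, so we prove the form needed here. The constructions adapt those cited in Section 2.

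**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $d,L\ge2$, $T\ge d^2$ and $\delta\le1/8$. For every Top-1 policy, there is an instance with $\mathcal E_t=[L]$ and standard Gaussian noise on which, with probability greater than $\delta$,*
$$\mathrm R(T)\ge c\min\Big\{T,\ \sqrt{dT\min\{d,\ln L\}\ln(e+T/d^2)}+\sqrt{LT\ln(1/\delta)}\Big\}.$$

*Proof.* It suffices to treat the two terms separately.

*Non-parametric term.* Set all features to zero, and let $\gamma=\min\{1/2,\sqrt{L\ell/T}/10\}$. Instance $1$ has $b_1=\gamma$ and all other biases zero. For $a\ge2$, instance $a$ differs from it only in $b_a=2\gamma$. Suppose that $\mathbb P(\mathrm R(T)\ge\gamma T/2)\le\delta$ on all these instances.

Let $T_a$ count the plays of $a$, and choose $a\ge2$ whose mean count on instance $1$ is at most $T/(L-1)$. Put
$$n=\lfloor4T/(L-1)\rfloor\le8T/L,\qquad E=\{T_1>T/2,\ T_a\le n\}.$$
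Then $\mathbb P_1(E)\ge1-\delta-1/4\ge1/2$ and $\mathbb P_a(E)\le\delta$.

The event $E$ depends on the rewards of arm $a$ only through the first $n$ of them. Their likelihood ratio has second moment $e^{4n\gamma^2}$. By Cauchy–Schwarz,
$$1/4\le\mathbb P_1(E)^2\le\mathbb P_a(E)e^{4n\gamma^2}\le\delta^{0.68}<1/4,$$
a contradiction.

*Parametric term.* Let
$$r=\min\{d-1,\lfloor\log_2L\rfloor\},\quad k=\Big\lfloor\frac{d-1}r\Big\rfloor,\quad J=1+\Big\lfloor\log_{32}\frac T{d^2}\Big\rfloor,\quad n=\Big\lfloor\frac T{kJ}\Big\rfloor,\quad\gamma=\frac1{6\sqrt n}.$$
Then $kr\ge d/4$. Also $n\ge rd\,16^{J-1}$, because $T\ge d^2J\,16^{J-1}$.

Draw independent uniform signs $\omega_{ij}$ for $i\le kr$ and $j\le J$, and set
$$\theta_i=\frac1{2\sqrt d}\sum_{j=1}^J4^{1-j}\omega_{ij}\quad(i\le kr),\qquad\theta_d=\frac23.$$
The remaining coordinates are zero, and all biases equal $1/2$. Let $\theta_i^{<j}$ be the same sum restricted to indices smaller than $j$. All these sums have absolute value at most $2/(3\sqrt d)$, so $\|\theta\|\le1$.

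Split the first $kr$ coordinates into $k$ groups of size $r$. For each group $I$, run stages $j=1,\dots,J$ in order, each for $n$ steps. Leftover steps have zero features. Label the arms by $v\in\{\pm1\}^I$, using every label at least once. In stage $j$, an arm with label $v$ has feature
$$x=2\sqrt d\,4^{j-1}\gamma\sum_{i\in I}v_i\Big(\mathbf e_i-\frac32\theta_i^{<j}\mathbf e_d\Big),$$
where $\mathbf e_i$ is the $i$-th basis vector. Then $\|x\|^2\le8rd\,16^{J-1}\gamma^2\le1$. The expected reward is
$$\frac12+\gamma\sum_{i\in I}v_i\sum_{j'\ge j}4^{j-j'}\omega_{ij'},$$
which lies in $[0,1]$ because $r\gamma\le1/6$. The inner sum has sign $\omega_{ij}$ and absolute value at least $2/3$. So each coordinate with $v_i\ne\omega_{ij}$ costs at least $4\gamma/3$.

Flipping $\omega_{ij}$ changes no feature shown up to the end of stage $j$ of its group. During that time, it changes expected rewards only in the stages $j'\le j$ of this group, by $2\gamma4^{j'-j}$. The Kullback–Leibler divergence between the two laws of the history is thus at most
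$$2n\gamma^2\cdot\frac{16}{15}<0.06.$$
By Pinsker's inequality, their total variation distance is below $0.2$. Hence, at each step of that stage, the played label has $v_i\ne\omega_{ij}$ with probability at least $0.4$.

The fraction of wrong signs among all $nkJr$ played signs therefore has mean at least $0.4$. It is at least $0.2$ with probability at least $1/4>\delta$, and this remains true for some fixed $\omega$. On that event,
$$\mathrm R(T)=\Omega(\gamma nkJr)=\Omega(\sqrt{drJT}).$$
Finally, $r=\Omega(\min\{d,\ln L\})$ and $J=\Omega(\ln(e+T/d^2))$. □

For $T\ge d^3$, both $\ln(e+T/d)$ and $\ln(e+T/d^2)$ are of order $\ln T$. Theorems 5.1 and 6.1 then give the following.

**Corollary 6.1.** *For $d,L\ge2$, $T\ge d^3$ and $\delta\le1/8$, the smallest regret that a policy can guarantee with probability $1-\delta$ on all instances is*
$$\Theta\Big(\min\Big\{T,\ \sqrt{dT\min\{d,\ln L\}\ln T}+\sqrt{LT\ln(1/\delta)}\Big\}\Big).$$

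## 7 Conclusions

We have determined the high-probability minimax regret of the Top-1 semi-parametric contextual bandit, up to a constant factor, for $d\ge2$ and $T\ge d^3$. The parametric and non-parametric costs add, and the confidence level affects only the second. The constants in SPAF were chosen to keep the proofs short, and we make no claim about its empirical performance. The exact rates for shorter horizons and for growing list length $K$ are not settled here.

## References

[Abe and Long, 1999] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[Aida *et al.*, 1994] S. Aida, T. Masuda, and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *Journal of Functional Analysis*, 126, 1994.

[Audibert and Bubeck, 2009] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

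[Auer, 2002] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

[Bobkov and Götze, 1999] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

[Bongole *et al.*, 2026] R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund. Minimax quantile lower bounds for interactive statistical decision making with privacy. arXiv:2606.23096, 2026.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Chatterji *et al.*, 2020] N. S. Chatterji, V. Muthukumar, and P. L. Bartlett. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. In *AISTATS*, 2020.

[Choi *et al.*, 2025] H. Choi, J. Lee, and M. Oh. True impact of cascade length in contextual cascading bandits. In *NeurIPS*, 2025.

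[Chu *et al.*, 2011] W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

[Das and Sinha, 2024] N. Das and G. Sinha. Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131, 2024.

[Foster and Rakhlin, 2020] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[Gerchinovitz and Lattimore, 2016] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[Hassibi *et al.*, 1999] B. Hassibi, A. H. Sayed, and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[Jin, 2026] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[Kveton *et al.*, 2015] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

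[Lattimore and Szepesvári, 2020] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Li *et al.*, 2017] L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. In *ICML*, 2017.

[Li *et al.*, 2019] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

[Ou *et al.*, 2019] M. Ou, N. Li, C. Yang, S. Zhu, and R. Jin. Semi-parametric sampling for stochastic bandits with many arms. In *AAAI*, 2019.

[Peng *et al.*, 2019] Y. Peng, M. Xie, J. Liu, X. Meng, N. Li, C. Yang, T. Yao, and R. Jin. A practical semi-parametric contextual bandit. In *IJCAI*, 2019.

[Radlinski *et al.*, 2008] F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

[Vial *et al.*, 2022] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

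[Wang, 2026] K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
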